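# High-Dimensional Model Averaging with Data-Driven Candidates: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high-dimensional model averaging, candidate models are found by ranking, screening and tuning on the data. Optimality theory usually treats them as fixed in advance or pays for them with a sample split. We determine what can be achieved when the $K$ candidates are arbitrary bounded prediction procedures, each trained on all $n$ observations. We introduce padded cross-validation, which replaces each held-out observation by an artificial one. Suppose an artificial observation has bounded chi-square divergence from a genuine one, as noise in the response typically allows. Then the method matches the best average of the full-sample candidates with leading constant one. The remainder is the classical rate of convex aggregation with $n$ replaced by $\sqrt n$, with an extra logarithm for small $K$. A minimax lower bound matches this remainder for every $K$, logarithm included. No sparsity, eigenvalue, stability or convergence condition is needed. When the oracle excess risk is bounded away from zero, asymptotic optimality can be guaranteed if and only if $\log K=o(\sqrt n)$. This condition is necessary even for marginal screening followed by least squares.

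## 1. Introduction

Model averaging replaces the choice of one fitted model by a weighted combination of several. Since Hansen (2007), its standard justification has been asymptotic optimality: estimated weights predict as well as the best weights. Wan, Fang and Jiang (2025) establish this property for a general loss when both the dimension $p$ and the number of candidates $K$ may exceed the sample size $n$.

When $p>n$, good candidates can rarely be listed in advance. Ando and Li (2014) group covariates by marginal correlation, Zhang et al. (2020) follow an adaptive Lasso path, and Wan et al. rank covariates using a cross-validated penalized fit. However, the optimality theorem of Wan et al. concerns deterministic index sets whose estimators converge to sparse pseudo-true values. It does not cover the candidates they compute, since a ranking is a discontinuous function of the data and need not converge. This leads to our question:

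*If the candidates are arbitrary functions of the whole sample, can one still predict as well as their best average, and at what price?*

Earlier work either changes the benchmark or restricts the candidates. Sample-splitting methods accept arbitrary procedures, but compete with those procedures trained on fewer observations (Yang, 2001; Tsybakov, 2003; Catoni, 2004; van der Laan et al., 2007). The same holds for the recent candidate search of Cui and Yang (2026). Sharp results without splitting are known for projections and affine estimators (Leung and Barron, 2006; Bellec, 2018; Peng, 2026). Baraud et al. (2014) and Bellec (2016) allow data-driven candidates, but their bounds include the complexity of an approximating linear model. We know of no earlier oracle inequality with leading constant one and a vanishing remainder for arbitrary full-sample candidates.

Our contributions are the following.

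1. We propose padded cross-validation and prove such an inequality (Theorem 1). The remainder depends on the candidates only through their number and range.
2. We prove a matching minimax lower bound for every $K$ (Theorem 2). For choosing among data-driven candidates, $n$ observations are worth about $\sqrt n$ independent validation points.
3. We obtain a sharp threshold for asymptotic optimality, and show that ordinary marginal screening already forces it (Theorem 3 and Corollary 1).
4. We give a version whose weight updates cost $O(K)$ operations each (Proposition 2).

Several ingredients are known. Hiding an artificial observation at a random position comes from sample amplification (Axelrod et al., 2020). Breiman (1992) and Oliveira et al. (2024) perturb responses to assess irregular procedures. Our weight update is the fixed-share rule of Herbster and Warmuth (1998), and its one-step analysis follows Juditsky et al. (2008). The lower bounds draw on the random set systems of Talagrand (1996), secret sharing (Ito et al., 1987), the constructions of Tsybakov (2003), and channel dispersion (Polyanskiy et al., 2010).

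Section 2 describes the method, Section 3 states the results, Section 4 discusses implementation, and Section 5 concludes. All proofs are in the Appendix.

**Notation.** Let $\mathcal W^K$ be the probability simplex in $\mathbb R^K$, with vertices $e_1,\dots,e_K$, and let $\mathcal W^K_m=\{w\in\mathcal W^K:mw\in\mathbb Z^K\}$. We assume $n,K\ge2$. Write $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$ and $\chi^2(P'\|P)=\int(dP'/dP-1)^2dP$, which is infinite unless $P'\ll P$. The standard normal distribution function is $\Phi$. Positive constants $c,C$ depend at most on the constants in Assumption 1.

## 2. Model Averaging via Padded Cross-Validation

The sample $\mathcal D=((X_i,Y_i))_{i=1}^n$ and a new observation $(X,Y)$ are independent draws from an unknown law $P$. For a loss $L$, the risk of a possibly randomized predictor is $R(\hat f)=\mathbb EL(Y,\hat f(X;\mathcal D))$.

### 2.1 Candidate Models

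A candidate is any measurable map $\hat f_k(x;\mathbf z)\in[-B,B]$, defined for all covariates $x$ and all samples $\mathbf z$ of size $n$. It represents an entire pipeline, including ranking, screening, tuning and fitting. The candidates computed by Wan et al. (2025, Section 4.2.1) qualify once their predictions are truncated and their list is filled out to a fixed length. Put
$$\hat f_w=\sum_{k=1}^Kw_k\hat f_k,\qquad \bar R(w)=R(\hat f_w).$$
Our benchmark is $\inf_{w\in\mathcal W^K}\bar R(w)$, in which every candidate uses all $n$ observations.

### 2.2 Model Averaging Estimation

A *pad* is an artificial observation drawn from a Markov kernel $Q(x,\cdot)$, which sees a covariate but not its response. The main example keeps $x$ and attaches an artificial response.

The kernel may be fixed in advance, or it may be fitted on the first $n_0\le n/2$ observations. These observations are *frozen*: they enter every fit but are never held out. The remaining $n_1=n-n_0$ are *active*. For a fixed kernel, $n_0=0$.

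Choose a finite set $\mathcal N\subset\mathcal W^K$, an integer $J\ge2$ and a rate $\eta>0$. For a probability vector $q$ on $\mathcal N$ and $\ell:\mathcal N\to\mathbb R$, define
$$\mathcal U(q,\ell)(u)=\Big(1-\frac1J\Big)\frac{q(u)e^{-\eta\ell(u)}}{\sum_{v\in\mathcal N}q(v)e^{-\eta\ell(v)}}+\frac1{J|\mathcal N|}.\tag{1}$$

**Algorithm 1 (padded cross-validation at a new covariate $x$).**

1. Draw a pad from $Q(x,\cdot)$ and insert it at a uniformly random position in the active list. Draw $T$ uniformly from $\{0,\dots,J-1\}$.
2. For $t=1,\dots,T$:
   - Choose an active position uniformly, and let $(x_t,y_t)$ be its current entry.
   - Rebuild all candidates from the other $n$ current entries, including the frozen ones. Record $\ell_t(u)=L(y_t,\hat f_u(x_t))$ for $u\in\mathcal N$.
   - Overwrite the chosen entry by a pad from $Q(x_t,\cdot)$.
3. Start from the uniform $q$. For $t=T,T-1,\dots,1$, replace $q$ by $\mathcal U(q,\ell_t)$.
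4. Set $\hat w=\sum_uq(u)u$ and return $\hat f_{MA}(x)=\hat f_{\hat w}(x;\mathcal D)$.

Pads affect only the weights, and the final candidates are fitted on the original sample. Unlike ordinary cross-validation, the algorithm runs every candidate at sample size exactly $n$.

## 3. Theoretical Results

Primes on $L$ denote derivatives in its second argument.

**Assumption 1.** There are positive constants $\kappa,L_u,K_y$ such that $\kappa\le L''(y,a)\le L_u$ for all $y$ and $|a|\le B$. Moreover, $\mathbb E|L(Y,0)|<\infty$ and $\mathbb E[\exp(|L'(Y,0)|/K_y)\mid X]\le2$ almost surely.

**Assumption 2.** The law $P'=\int Q(x,\cdot)P_X(dx)$ of a pad satisfies $\mathbb E\chi^2(P'\|P)\le\rho$ for some $\rho\in[1/n,n]$. The expectation is over the frozen observations.

Assumption 1 covers the logistic loss. It also covers the squared loss with a bounded regression function and conditionally sub-exponential errors. The next proposition verifies Assumption 2.

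**Proposition 1.** *Suppose the pad keeps the covariate.*

1. *Let $Y\mid X\sim\mathrm{Bernoulli}(\mu(X))$, and draw the artificial response from $\mathrm{Bernoulli}(\tilde\mu(X))$. Then*
$$\chi^2(P'\|P)=\mathbb E_X\frac{(\tilde\mu-\mu)^2}{\mu(1-\mu)}.$$
*In a logistic model with $\tilde\mu=0$, this equals $\mathbb Ee^{\langle\beta,X\rangle}$.*
2. *If the conditional density of $Y$ is at least $c_0$ on $[0,1]$, a uniform response on $[0,1]$ gives $\chi^2(P'\|P)\le1/c_0$.*
3. *If $Y\mid X\sim N(f(X),\sigma^2)$, a response from $N(\tilde f(X),\sigma^2)$ gives $\chi^2(P'\|P)=\mathbb E_X\exp\{(\tilde f-f)^2/\sigma^2\}-1$.*

Thus an uninformative response gives $\rho=O(1)$ under mild conditions, without knowledge of the covariate distribution. A pilot fit can do better. In case 1 with $\mu$ bounded away from $0$ and $1$, and in case 3 with bounded means, $\rho$ has the order of the pilot's mean squared error.

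We call
$$\nu=\sqrt{n/\rho}\in[1,n]$$
the *effective validation size*, and define
$$\psi(K,\nu)=\begin{cases}\dfrac K\nu\log\dfrac{e\sqrt\nu}{K},&K\le\sqrt\nu,\\[3mm]1\wedge\sqrt{\dfrac1\nu\log\dfrac{eK}{\sqrt\nu}},&K>\sqrt\nu.\end{cases}$$
Apart from the logarithm in the first line, this is the optimal rate for averaging $K$ *fixed* functions from $\nu$ observations (Tsybakov, 2003).

### 3.1 Upper Bound

**Theorem 1.** *Under Assumptions 1 and 2, there is $\eta_0>0$, depending only on $B,\kappa,L_u,K_y$, such that for arbitrary candidates and every $\eta\le\eta_0$,*
$$R(\hat f_{MA})\le\min_{u\in\mathcal N}\bar R(u)+\frac1\eta\Big\{\Big(\frac1\nu+\frac1J\Big)\log(J|\mathcal N|)+\frac2J\Big\}.\tag{2}$$
*With $\eta=\eta_0$, this has two consequences.*

1. *For $\mathcal N=\{e_1,\dots,e_K\}$ and $J=n$,*
$$R(\hat f_{MA})\le\min_kR(\hat f_k)+C\,\frac{\log(nK)}\nu.\tag{3}$$
2. *Let $\lambda=1\vee\log(eK/\sqrt\nu)$ and $m=\lceil\sqrt{\nu/\lambda}\rceil$. For $\mathcal N=\mathcal W_m^K$ and $J=\lceil\nu\rceil+1$,*
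$$R(\hat f_{MA})\le\inf_{w\in\mathcal W^K}\bar R(w)+C\psi(K,\nu).\tag{4}$$

**Remark 1.** Online learning normally controls regret on average over a range of sample sizes. Here we need it at the single size $n$. The regret in one round is bounded by the decrease of a bounded potential, and Algorithm 1 makes that potential a function of the sample. One pad at a random position changes the law of the sample by at most $1/\nu$ in total variation. The expected decrease must therefore be small, however irregular the candidates are.

The proof never estimates a candidate's risk. It is therefore compatible with the impossibility results of Luo and Barber (2024) for assumption-free risk evaluation.

### 3.2 Lower Bound

**Theorem 2.** *Let $L(y,a)=(y-a)^2$ and $B=1$. For every $n\ge10^4$, $K\ge2$ and $1\le\rho\le n$, there exist $K$ candidates, a fixed kernel $Q$, and a finite family $\mathcal P$ of laws with $|Y|\le1$ satisfying Assumption 2, such that*
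$$\inf_{\hat f}\max_{P\in\mathcal P}\Big\{R(\hat f)-\inf_{w\in\mathcal W^K}\bar R(w)\Big\}\ge c\,\psi(K,\nu).$$
*Here $c$ is an absolute constant, and the infimum is over all predictors, not only weighted averages.*

For $1\le\rho\le n$, Theorems 1 and 2 determine the minimax price of averaging arbitrary candidates under Assumptions 1 and 2. For constant $\rho\ge1$, the comparison with the classical problem is as follows.

| | Fixed functions | Data-driven candidates |
|---|---|---|
| $K$ fixed | $1/n$ | $\log n/\sqrt n$ |
| $K\ge n$ | $1\wedge(\log K/n)^{1/2}$ | $1\wedge(\log K/\sqrt n)^{1/2}$ |
| The price vanishes if and only if | $\log K=o(n)$ | $\log K=o(\sqrt n)$ |

Taking $\rho=n$ gives a constant lower bound already for $K=2$. Hence Assumption 2 cannot simply be dropped.

The construction behind Theorem 2 is artificial, and its pad replaces the covariate as well as the response. We next show that the square-root phenomenon also occurs in a standard screening problem.

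Fix $a\in[2/\sqrt n,1/2]$ and put $s=a\sqrt n$. Let $X$ be uniform on $\{-1,1\}^p$. Under $P_j$, let $Y\in\{-1,1\}$ satisfy $\mathbb E(Y\mid X)=aX^{(j)}$, where $X^{(j)}$ is the $j$th covariate. Divide the $p=KM$ covariates into $K$ blocks of size $M$, and let $\hat c_l=n^{-1}\sum_iY_iX_i^{(l)}$.

Candidate $k$ finds the covariate $l$ in block $k$ with the largest $\hat c_l$. It returns the least squares fit $\hat c_lx^{(l)}$ if $\hat c_l>a$, and zero otherwise. The loss is squared error.

Here and below, $R_{Bayes}=\inf_f\mathbb EL(Y,f(X))$ and $\xi_n=\inf_w\bar R(w)-R_{Bayes}$.

**Theorem 3.** *There is a block size $M\le2e^{s^2}$ such that, for all $K\ge2$ and under every $P_j$,*
$$\frac12-\frac Cs\le\frac{\xi_n}{a^2}\le\frac{\min_kR(\hat f_k)-R_{Bayes}}{a^2}\le\frac12+\frac Cs,\tag{5}$$
*whereas*
$$\inf_{\hat f}\max_{j\le p}\frac{R(\hat f)-R_{Bayes}}{a^2}\ge\Phi\Big(\frac{\log K}s\Big)-\frac Cs.\tag{6}$$

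For example, take $s^2=\log n$ and $K=n$, so that $p\le2n^2$. The design is orthonormal, and the true model has one covariate. Yet every predictor has worst-case excess risk at least $2-o(1)$ times that of the oracle.

### 3.3 Asymptotic Optimality

Call $\hat f$ *asymptotically optimal* if $R(\hat f)-R_{Bayes}\le\{1+o(1)\}\xi_n$.

**Corollary 1.** *Suppose the constants in Assumption 1 do not depend on $n$.*

1. *If $\rho=O(1)$, $\liminf\xi_n>0$ and $\log K=o(\sqrt n)$, padded cross-validation is asymptotically optimal for arbitrary candidates. If $\log K\ne o(\sqrt n)$, no method has this guarantee, even for marginal screening.*
2. *If $\rho=O(\xi_n)$ and $K\log n=o(\sqrt{n\xi_n})$, padded cross-validation is asymptotically optimal for arbitrary candidates.*
3. *In the problem of Theorem 3 with $\log n=o(s)$, asymptotic optimality is attainable uniformly over $j$ if and only if $\log K=o(\sqrt{n\xi_n})$.*

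Under hard sparsity, Wan et al. (2025) require the oracle excess risk to dominate $\sqrt{s_u\log(pK)/n}$, where $s_u$ bounds the sparsity of the pseudo-true values. Neither $s_u$ nor $p$ appears in parts 1 and 2.

Part 2 also allows correctly specified candidates and an oracle risk dominated by variance. In the pilot examples after Proposition 1, it requires only a half-sample pilot within a constant factor of the oracle. Up to logarithms, its growth condition is the condition $K^2=o(n\xi_n)$ obtained by Zhang (2021) for fixed least squares models.

## 4. Practical Implementation

Algorithm 1 requires fewer than $J$ refits of each candidate. For (4), this is $O(\sqrt n)$ when $\rho\asymp1$. The grid in (4) can be large, but linearizing the loss as in Kivinen and Warmuth (1997) avoids it.

Take $\mathcal N=\{e_1,\dots,e_K\}$, and let $a_{tk}$ be the held-out prediction of candidate $k$ in round $t$. In Step 3, replace $\ell_t(e_k)$ by
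$$L'\Big(y_t,\sum_lq(e_l)a_{tl}\Big)a_{tk}.$$

**Proposition 2.** *Under Assumptions 1 and 2, take $J=\lceil\nu\rceil+1$ and $\eta=\eta_0\wedge\sqrt{\log(JK)/\nu}$. The linearized algorithm satisfies*
$$R(\hat f_{MA})\le\inf_{w\in\mathcal W^K}\bar R(w)+C\Big(1\wedge\sqrt{\log(JK)/\nu}\Big).$$

This remainder has the order $\psi(K,\nu)$ whenever $K\ge\nu$. By convexity, averaging $\hat w$ over independent runs preserves all the upper bounds.

In general, the weights depend on the prediction point through Step 1. If $J$ independent unlabeled covariates are available, each pad can use a fresh one instead. The law $P'$ is unchanged, and a single weight vector then serves for all predictions.

## 5. Concluding Remark

Asymptotic optimality does not require fixed, stable or consistent candidates. Under Assumptions 1 and 2, allowing arbitrary candidates reduces the effective validation size from $n$ to $\sqrt{n/\rho}$.

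Our results concern expected risk and bounded predictions, and we report no numerical experiments. For constant $\rho$ and pads that alter only the response, we have determined the threshold $\log K=o(\sqrt n)$. By (3) and Theorem 3, we have also determined the price $1\wedge(\log K/\sqrt n)$ of matching the best single candidate when $K\ge n$. Whether (4) can be improved within that subclass remains open.

# Appendix

## A. Proofs of Propositions

**Proof of Proposition 1.** If the covariate is kept, $\chi^2(P'\|P)$ is the average over $X$ of the divergence between the two conditional laws. Parts 1 and 3 follow from the Bernoulli and normal formulas. In part 2, the conditional divergence is $\int_0^1p(y\mid X)^{-1}dy-1\le1/c_0$. ∎

**Proof of Proposition 2.** Repeat the proof of (2) in Section B.1 with the linearized loss, using the second inequality of Lemma 1 in place of the first. Writing $\hat a=\hat f_{MA}(X)$, we obtain for every $k$
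$$\eta\,\mathbb E\big[L'(Y,\hat a)\{\hat a-\hat f_k(X)\}\big]\le C\log(JK)/\nu+C\eta^2.$$
Average over $k$ with weights $w_k$. By convexity, the resulting left side is at least $\eta\{R(\hat f_{MA})-\bar R(w)\}$. This proves the claim when $\eta<\eta_0$. Otherwise it follows because the risks of any two $[-B,B]$-valued predictors differ by at most $C$. ∎

## B. Proofs of Theorems

### B.1 Proof of Theorem 1

Condition on the frozen observations and suppress them from the notation. Put $N=n_1+1$.

*Step 1: a recursion.* For any list $\mathbf z=((x_i,y_i))_{i\le N}$, define random probability vectors $q_t(\mathbf z)$ as follows. Let $q_0$ be uniform. To generate $q_{t+1}(\mathbf z)$, draw $I$ uniformly from $\{1,\dots,N\}$, and let $\mathbf z'$ be $\mathbf z$ with entry $I$ replaced by a pad from $Q(x_I,\cdot)$. Generate $q_t(\mathbf z')$ with fresh randomness and set
$$q_{t+1}(\mathbf z)=\mathcal U(q_t(\mathbf z'),\ell),\qquad\ell(w)=L(y_I,\hat f_w(x_I;\mathbf z_{-I})).\tag{7}$$
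Steps 2 and 3 of Algorithm 1 compute $q_T$ of the list formed in Step 1.

Fix $u\in\mathcal N$, and put $H=\log(J|\mathcal N|)$ and $\phi_t(\mathbf z)=\mathbb E[-\log q_t(\mathbf z)(u)]$. By (1), $0\le\phi_t\le H$.

*Step 2: one round.* Apply (7) to $\mathbf Z\sim P^N$. Identify $\mathbf Z_{-I}$ with the active sample and $(X_I,Y_I)$ with the new observation. Then $\mathbf Z'$ is exactly the list formed in Step 1 of the algorithm. Write $q=q_t(\mathbf Z')$ and $\hat w_t=\sum_vq(v)v$. It follows that
$$\mathbb E\ell(u)=\bar R(u),\qquad\frac1J\sum_{t=0}^{J-1}\mathbb E\ell(\hat w_t)=R(\hat f_{MA}).$$
Since $-\log(1-1/J)\le2/J$, (1) gives
$$\eta\{\ell(\hat w_t)-\ell(u)\}\le-\log q(u)+\log\mathcal U(q,\ell)(u)+\frac2J+\log\sum_vq(v)e^{-\eta\{\ell(v)-\ell(\hat w_t)\}}.$$
Neither $q$ nor the predictions $\hat f_v(X_I;\mathbf Z_{-I})$ use $Y_I$. Given these quantities and $X_I$, the response $Y_I$ therefore has its true conditional law. By Lemma 1, the last term has nonpositive expectation. Hence
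$$\eta\,\mathbb E\{\ell(\hat w_t)-\ell(u)\}\le\mathbb E\phi_t(\mathbf Z')-\mathbb E\phi_{t+1}(\mathbf Z)+2/J.\tag{8}$$

*Step 3: hiding the pad.* Let $r=dP'/dP$. The law of $\mathbf Z'$ has density $N^{-1}\sum_ir(z_i)$ with respect to $P^N$. Its total variation distance from $P^N$ is thus
$$\tau=\frac12\mathbb E\Big|\frac1N\sum_ir(Z_i)-1\Big|\le\frac12\sqrt{\chi^2(P'\|P)/N}.$$
Consequently, $\mathbb E\phi_t(\mathbf Z')\le\mathbb E\phi_t(\mathbf Z)+H\tau$. Substitute this in (8) and average over $t$. The sum telescopes, leaving
$$\eta\{R(\hat f_{MA})-\bar R(u)\}\le H\tau+H/J+2/J.$$
Now integrate over the frozen observations. Since $N\ge n/2$, Jensen's inequality gives $\mathbb E\tau\le1/\nu$. This proves (2), and (3) follows because $\nu\le n$.

*Step 4: the simplex.* By (2) and Lemma 2, the remainder in (4) is at most a constant times
$$\frac{m\wedge K}{m^2}+\frac{m\wedge K}\nu\log\frac{2e(m\vee K)}{m\wedge K}+\frac{\log J}\nu.\tag{9}$$

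If $K\le\sqrt\nu$, then $K\le\sqrt\nu\le m\le2\sqrt\nu$. Also, $K\log(e\sqrt\nu/K)\ge\log(e\sqrt\nu)$. Each term of (9) is therefore at most $C\psi(K,\nu)$.

If $K>\sqrt\nu$ and $\lambda\le\nu$, then $m\le K$ and $\sqrt{\nu/\lambda}\le m\le2\sqrt{\nu/\lambda}$. Moreover,
$$\log(2eK/m)\le\log2+\lambda+\tfrac12\log\lambda\le2\lambda.$$
Thus (9) is at most $C\sqrt{\lambda/\nu}$.

If $\lambda>\nu$, then $\psi=1$, and (4) follows from boundedness of the predictions. ∎

### B.2 Proof of Theorem 2

We embed the following *base problem*. Fix $a\in(0,1/2]$ and a prior $\Pi$ on $\mathcal W^K$, and draw $w\sim\Pi$. Given $w$, observe independent pairs $(V,\zeta)$, where $V$ is uniform on $\{-a,a\}^K$ and $\zeta\in\{-1,1\}$ has conditional mean $\langle w,V\rangle$. Let
$$\mathcal B(N)=a^2\,\mathbb E\big\|w-\mathbb E(w\mid\lfloor N\rfloor\text{ pairs})\big\|_2^2.$$
This is the Bayes excess risk for predicting a new $\zeta$. It is nonincreasing in $N$.

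*Step 1: parameters.* Let $t\sim\mathrm{Bin}(n,\rho/(1+\rho))$. Its mean is at least $n/2$ and its variance is at most $\nu^2\le n$. Let $\mathcal T$ be the set of its possible values within $2\nu$ of the mean. Then $\mathbb P(t\in\mathcal T)\ge3/4$ and $\mathcal T\subset[n/3,n]$.

Fix $h\in[12,48\nu]$, and note that $h\le n/2$. Put $d=\lceil n/h\rceil$, so that $2\le d\le2n/h\le n/6$. With $t^*=\max\mathcal T$, define
$$\theta=\frac12\binom{t^*}{d-1}^{-1},\qquad x_t=\binom t{d-1}\Big/\binom{t^*}{d-1}.$$
For $t\in\mathcal T$, we have $x_{t-1}/x_t=1-(d-1)/t\ge e^{-6d/n}\ge e^{-12/h}$. Therefore
$$e^{-48\nu/h}\le x_t\le1\qquad(t\in\mathcal T).\tag{10}$$

*Step 2: the laws.* Declare each $d$-subset $S$ of $\{1,\dots,(n+1)^2\}$ to be an *edge*, independently with probability $\theta$. Draw $w\sim\Pi$, and attach a base pair $(V_S,\zeta_S)$ to each edge, independently given $w$. Independently for each edge, draw signs $(g_{S,j})_{j\in S}$ uniformly subject to
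$$\prod_{j\in S}g_{S,j}=\zeta_S.$$
Set $g_{S,j}=0$ if $j\notin S$ or $S$ is not an edge. Let $\omega$ consist of the edge set and the vectors $V_S$. It will be known to the statistician.

The law $P_g$ is as follows. With probability $1/(1+\rho)$, the observation is the *null* pair $(0,0)$. Otherwise, draw a uniform index $j$ and an independent uniform sign $Y$, and set
$$X=\big(j,(Yg_{S,j})_S\big).$$
Let the pad always be the null pair. Then $\chi^2(P'\|P_g)=\rho$.

*Step 3: what the data reveal.* Let $t$ now be the number of non-null training observations, and let $A$ be their set of indices. Define $\mathcal E$ as the event that:

- $t\in\mathcal T$ and the new observation is non-null, with index $j_0$;
- these $t+1$ indices are distinct;
- exactly one edge $S_0$ satisfies $j_0\in S_0\subset A\cup\{j_0\}$.

This event belongs to $\mathcal F=\sigma(\omega,\mathcal D,X)$. Each non-null training observation reveals the signs $(g_{S,j})_S$ for its index. On $\mathcal E$ one can therefore compute
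$$U=(Yg_{S_0,j_0})\prod_{j\in S_0\setminus\{j_0\}}g_{S_0,j}=Y\zeta_{S_0}.$$

Condition on $\omega$, the null positions and the indices, and suppose $\mathcal E$ holds. There are three kinds of edges.

- An edge $S\subset A$ reveals $\zeta_S$ and $d-1$ independent uniform signs.
- An edge not contained in $A\cup\{j_0\}$ shows at most $d-1$ of its signs. These are uniform and independent of $(w,\zeta,Y)$, even if one is multiplied by $Y$.
- The edge $S_0$ reveals $d-1$ independent uniform signs and $U$. Since $Y$ is uniform, $U$ is independent of $(w,\zeta)$.

The training responses are also independent uniform signs. The data are thus equivalent to $(\zeta_S)_{S\subset A}$, together with signs, including $U$, that are jointly independent of $(w,\zeta)$.

Hence, on $\mathcal E$, the posterior of $w$ is the base posterior from $N$ pairs, where $N$ is the number of edges contained in $A$. Also on $\mathcal E$,
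$$\mathbb E(Y\mid\mathcal F,w)=U\langle w,V_{S_0}\rangle.$$

*Step 4: the candidates.* On $\mathcal E$, let $\hat f_k=UV_{S_0,k}$. Off $\mathcal E$, let every $\hat f_k$ equal $f^*=\mathbb E(Y\mid\mathcal F)$. Use the value zero on inputs of probability zero. For fixed $\omega$, these are deterministic functions of $(X,\mathcal D)$ with values in $[-1,1]$.

We have $\hat f_w=\mathbb E(Y\mid\mathcal F,w)$ on $\mathcal E$ and $\hat f_w=f^*$ otherwise. Since $V_{S_0}$ is independent of $w$ and the $N$ revealed pairs,
$$\Delta:=\mathbb E(Y-f^*)^2-\mathbb E(Y-\hat f_w)^2=\mathbb E[1_{\mathcal E}\mathcal B(N)].$$
Fix a value of $\omega$ for which the conditional version of this difference is at least $\Delta$. Let $\mathcal P$ be the corresponding finite family of laws $P_g$. The predictor $f^*$ minimizes the conditional Bayes risk, and $\inf_u\bar R(u)\le\bar R(w)$. The minimax regret is therefore at least $\Delta$.

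*Step 5: evaluating $\Delta$.* The first two requirements of $\mathcal E$ hold with probability at least $\frac34\cdot\frac12\cdot\frac12$. Condition on $t$ and the indices. The number of edges satisfying $j_0\in S\subset A\cup\{j_0\}$ is binomial with mean $x_t/2$. It equals one with probability at least $x_t/4$.

Independently, $N$ is binomial with mean $\theta\binom td\le hx_t/2$. Thus $N\le hx_t$ with probability at least $1/2$. By (10),
$$\Delta\ge\frac1{64}\inf_{e^{-48\nu/h}\le x\le1}x\,\mathcal B(hx).$$

If $K>\sqrt\nu$, take $h=12\nu$ and the base problem of Lemma 3(ii). Then $\Delta\ge c\,\mathcal B(12\nu)\ge c\,\psi(K,\nu)$.

If $K\le\sqrt\nu$, put $\lambda'=\log(e\sqrt\nu/K)\in[1,\nu]$ and $h=48\nu/\lambda'$. Note that $K^2e^{\lambda'}=e^2\nu e^{-\lambda'}\le e^2\nu/\lambda'$. Lemma 3(i) gives
$$\Delta\ge\frac{cK}{h+K^2e^{\lambda'}}\ge\frac{cK\lambda'}\nu=c\,\psi(K,\nu).\qquad∎$$

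### B.3 Proof of Theorem 3

Let $\gamma=\operatorname{artanh}a$, so that $a\le\gamma\le a/\sqrt{1-a^2}$. Put
$$M_0=(1+a)^{n(1+a)/2}(1-a)^{n(1-a)/2}\in[1,e^{s^2}],\qquad M=\lceil M_0\rceil.$$
The likelihood ratio of $P_l^n$ against independent uniform signs is
$$\Lambda_l=M_0\exp\{n\gamma(\hat c_l-a)\}.$$

Work under $P_j$ and write $\Lambda=\Lambda_j$. The counts $n(1+\hat c_l)/2$ are independent binomials, with success probability $(1+a)/2$ for $l=j$ and $1/2$ otherwise. The values of $\Lambda$ form a geometric progression with ratio $e^{2\gamma}$, and each has probability at most $C/\sqrt n$. A change of measure and a geometric sum give, for $l\ne j$, $\varphi\ge0$ and $x>0$,
$$\mathbb E\varphi(\Lambda_l)=\mathbb E\frac{\varphi(\Lambda)}\Lambda,\qquad\mathbb E\Big(\frac\Lambda x\wedge\frac x\Lambda\Big)^{1/2}\le\frac Cs.\tag{11}$$
Since $p\ge KM_0$ and $\log\Lambda$ has standard deviation at most $s$, the Berry–Esseen theorem gives
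$$\mathbb P(\Lambda\le M_0)=\tfrac12+O(n^{-1/2}),\qquad\mathbb P(\Lambda\le p)\ge\Phi\big((\log K)/s\big)-Cn^{-1/2}.\tag{12}$$

*The oracle.* On $\{\Lambda\le M_0\}$, no candidate uses covariate $j$. Every average then has conditional excess risk at least $a^2$. This proves the first inequality of (5), and the second is immediate.

The candidate whose block contains $j$ has excess risk at most
$$a^2\mathbb P(\Lambda\le M_0)+\mathbb E(\hat c_j-a)^2+M\,\mathbb E[(\hat c_l^2+a^2)1\{\hat c_l>a\}],$$
where $l\ne j$. The second term is at most $1/n=a^2/s^2$. Since $s\ge2$, on $\{\hat c_l>a\}$ we have
$$(\Lambda_l/M_0)^{1/2}\ge\exp\{2(\hat c_l/a-1)\}\ge(\hat c_l/a)^2.$$
By (11), the third term is therefore at most $Ca^2/s$. This completes the proof of (5).

*All predictors.* Give $j$ the uniform prior. Its posterior is $\pi_l=\Lambda_l/\sum_{l'}\Lambda_{l'}$, and $\mathbb E\sum_l\pi_l^2=\mathbb E\pi_j$. The Bayes excess risk is consequently $a^2(1-\mathbb E\pi_j)$.

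By enlarging $C$ in (6), we may assume that $s$, and hence $n$, is large enough that $\mathbb P(\Lambda\le p)\ge1/4$. Let $W=\sum_{l\ne j}\Lambda_l1\{\Lambda_l\le p\}$. By (11),
$$\mathbb EW=(p-1)\mathbb P(\Lambda\le p)\ge p/8,\qquad\operatorname{Var}W\le p\,\mathbb E[\Lambda1\{\Lambda\le p\}]\le Cp^2/s.$$
Chebyshev's inequality gives $\mathbb P(W<p/16)\le C/s$. Finally,
$$\pi_j\le1\{\Lambda>p\}+1\{W<p/16\}+16(\Lambda/p)1\{\Lambda\le p\}.$$
Thus $1-\mathbb E\pi_j\ge\mathbb P(\Lambda\le p)-C/s$, and (6) follows from (12). ∎

### B.4 Proof of Corollary 1

For part 1, $\rho=O(1)$ and $\log K=o(\sqrt n)$ imply $\psi(K,\nu)\to0$, so (4) applies. For the converse, take $a=1/2$ in Theorem 3. A uniform artificial response gives $\rho=1/3$, and $\xi_n\to1/8$. The worst-case excess risk ratio is at least $2\Phi(2\log K/\sqrt n)-o(1)$.

Part 2 follows from (4) and
$$\psi(K,\nu)\le K\log(e\sqrt\nu)/\nu=O\big(K\log n\,\sqrt{\xi_n/n}\big).$$

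For part 3, (5) gives $n\xi_n\sim s^2/2$, and (6) gives necessity. A uniform artificial response has $\rho=a^2/(1-a^2)$, so the remainder in (3) is at most $Ca^2\log(nK)/s$. Together with (5), this gives sufficiency. ∎

## C. Auxiliary Lemmas

**Lemma 1.** *Under Assumption 1, there is $\eta_0>0$ with the following property. Let $q$ be a probability vector, $a_v\in[-B,B]$ and $\bar a=\sum_vq_va_v$. For $\eta\le\eta_0$,*
$$\mathbb E\Big[\log\sum_vq_ve^{-\eta\{L(Y,a_v)-L(Y,\bar a)\}}\Bigm|X\Big]\le0,\qquad\mathbb E\Big[\log\sum_vq_ve^{-\eta L'(Y,\bar a)(a_v-\bar a)}\Bigm|X\Big]\le C\eta^2.$$

**Lemma 2.** *Under Assumption 1,*
$$\log|\mathcal W_m^K|\le(m\wedge K)\log\frac{2e(m\vee K)}{m\wedge K},\qquad\min_{u\in\mathcal W_m^K}\bar R(u)\le\inf_{w\in\mathcal W^K}\bar R(w)+\frac{L_uB^2(m\wedge K)}{2m^2}.$$

**Lemma 3.** *Consider the base problem of Section B.2.*

*(i) There is a choice of $(a,\Pi)$ such that $\mathcal B(N)\ge cK/(N+K^2)$ for all $N\ge0$.*

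*(ii) If $K>\sqrt\nu$, there is a choice such that $\mathcal B(12\nu)\ge c\,\psi(K,\nu)$.*

## D. Proofs of Lemmas

**Proof of Lemma 1.** Let $\Gamma=|L'(Y,0)|+L_uB$, which bounds $|L'(Y,\cdot)|$ on $[-B,B]$. For $\eta\le1/(4BK_y)$, Assumption 1 gives $\mathbb E[\Gamma^2e^{2B\eta\Gamma}\mid X]\le C_0$ for a constant $C_0$.

Put $\sigma_q^2=\sum_vq_v(a_v-\bar a)^2$, and write either exponent as $-z_v$. Then $|z_v|\le\eta\Gamma|a_v-\bar a|$. The inequalities $\log y\le y-1$ and $e^{-z}\le1-z+z^2e^{|z|}/2$ give
$$\log\sum_vq_ve^{-z_v}\le-\sum_vq_vz_v+\tfrac12\eta^2\sigma_q^2\,\Gamma^2e^{2B\eta\Gamma}.$$
In the first case, $\sum_vq_vz_v\ge\eta\kappa\sigma_q^2/2$ by strong convexity. In the second, this sum is zero. Take $\eta_0=(4BK_y)^{-1}\wedge(\kappa/C_0)$. ∎

**Proof of Lemma 2.** The first claim follows from $|\mathcal W_m^K|\le\binom{m+K}{m\wedge K}$.

For the second, we use Maurey's sampling argument. Put $\delta_k=mw_k-\lfloor mw_k\rfloor$. Then $b=\sum_k\delta_k$ is an integer no larger than $m\wedge K$. Start from $(\lfloor mw_k\rfloor)_k$, add $b$ independent units with probabilities $\delta_k/b$, and divide by $m$.

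The result $\tilde w\in\mathcal W_m^K$ has mean $w$. Given the data, $\hat f_{\tilde w}(X)$ has variance at most $bB^2/m^2$. Taylor's formula and $L''\le L_u$ complete the proof. ∎

**Proof of Lemma 3.** (i) Take $a=1/2$. Let $w_1,\dots,w_{K-1}$ be independent with the squared-cosine density on $[0,1/(K-1)]$, and set $w_K=1-\sum_{k<K}w_k$.

Each of these densities has Fisher information $4\pi^2(K-1)^2$. With the other free coordinates fixed, one pair has information at most $\frac43\mathbb E(V_k-V_K)^2=\frac23$ about $w_k$. The van Trees inequality bounds the Bayes squared error below by the reciprocal of the prior information plus the expected sample information (Gill and Levit, 1995). Therefore
$$\mathcal B(N)\ge\frac{K-1}{4\{2N/3+4\pi^2(K-1)^2\}}.$$

(ii) Let $\lambda=\log(eK/\sqrt\nu)$, $m=1\vee\lfloor\frac12\sqrt{\nu/\lambda}\rfloor$ and $G=\lfloor K/m\rfloor$. Then $G\ge2\vee\{K/(2\sqrt\nu)\}$, so $\lambda\le4\log G$. Also, $\nu/m^2\le16\lambda\le64\log G$.

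Form $m$ disjoint groups of $G$ coordinates. Under $\Pi$, each group independently gives weight $1/m$ to one uniformly chosen coordinate. Take $a=2^{-8}$.

Changing the choice in one group changes the law of $\lfloor12\nu\rfloor$ pairs by Kullback–Leibler divergence at most
$$12\nu\cdot\frac43\cdot\frac{2a^2}{m^2}\le\frac{\log G}{32}.$$
Even when the other groups are known, any estimate of this choice is wrong with probability at least $1/4$. This follows from Fano's inequality if $G\ge3$, and from Pinsker's inequality if $G=2$.

Decode the posterior mean to the nearest possible choice. A wrong decision implies squared error at least $1/(2m^2)$ in that group. Summing over groups gives $\mathcal B(12\nu)\ge a^2/(8m)\ge c\,\psi(K,\nu)$. ∎
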